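# The Limits of Space-optimal Private Low-rank Factorization With Public Randomness or a Short Secret Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Upadhyay gave small-space $(\varepsilon,\delta)$-differentially private algorithms for rank-$k$ factorization in the turnstile model. His two privacy levels protect rank-one changes ($\mathrm{Priv}_1$) and changes of unit Frobenius norm ($\mathrm{Priv}_2$). We ask how far these guarantees can be strengthened, either by setting $\delta=0$ or by protecting changes of unit Schatten-$p$ norm ($\mathrm{Priv}_p$).

We consider $m\times n$ matrices with $m\ge n$, constant multiplicative error, and $1/m\le\varepsilon\le1$. Our lower bounds hold for arbitrary, possibly non-linear, algorithms with $s$ words of memory whose randomness during the stream is public except for $r$ secret bits. Noise added after the stream is unrestricted.

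1. For $\delta=0$, $1\le p\le2$ and $r\le mk$, the additive error is $\Omega(\varepsilon^{-1}mk\,n^{1-1/p}\sqrt{m/s})$. For constant $k$, near-optimal error then takes $\widetilde\Theta(m)$ space under $\mathrm{Priv}_1$, but $\widetilde\Theta(mn)$ space under $\mathrm{Priv}_2$.

2. For $0<\delta\le\varepsilon/m$, $p\ge2$ and $s(r+1)\ll(mk)^2$, the additive error is $\Omega(\varepsilon^{-1}mk\,n^{1/2-1/p}/\sqrt s)$. With public randomness, near-optimal error takes $\widetilde\Theta(mk(n/k)^{1-2/p})$ space.

Public sketches match both trade-offs up to logarithmic factors and a term independent of $s$. Some restriction on $r$ is necessary: $\widetilde O(mk)$ secret bits remove both space overheads.

## 1 Introduction

Low-rank factorization is a standard way to summarize a large matrix, and the matrix often records private activity. How much one participant can change it depends on the application. Consider two weighted bipartite graphs.

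**Graph 1.** Every user links a set of queries to a set of pages. After normalization, a user contributes a rank-one matrix of unit norm.

**Graph 2.** Every dispatcher contributes a matching between $n$ drivers and $n$ routes. The contribution has spectral norm $1$ and Frobenius norm $\sqrt n$.

**Low-rank factorization.** Under turnstile updates, a constant-factor rank-$k$ factorization of an $m\times n$ matrix takes $\widetilde\Theta((m+n)k)$ space [3, 6].

**Low-rank factorization and privacy.** Upadhyay [20] gave $(\varepsilon,\delta)$-private algorithms with essentially this space and near-optimal additive error. They protect contributions as in Graph 1 and, more generally, contributions of unit Frobenius norm. One might hope for the same under pure privacy, or for Graph 2. For constant $k$, we show that both are impossible when the sketching randomness is public. In that setting the two levels of [20] are exact thresholds: the first for pure privacy and the second for approximate privacy.

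### 1.1 Problem Description

Throughout, $m\ge n\ge k\ge1$, $m$ exceeds an absolute constant, $1/m\le\varepsilon\le1$, and $\alpha\in(0,1]$ is fixed. A word has $w\ge200\log_2m$ bits. A stream has at most $2^w$ updates. Each update adds a multiple of $2^{-w}$, of magnitude at most $2^w$, to one entry of an initially zero matrix $A$. The notation $\widetilde O$ hides factors polynomial in $w$, $1/\alpha$ and, if $\delta>0$, $\log(1/\delta)$.

**Problem 1.** Let $[A]_k$ be a best rank-$k$ approximation of $A$. An algorithm has *additive error* $\gamma$ if, on every stream, it outputs a factored matrix $B$ of rank at most $k$ such that, with probability at least $9/10$,
$$\|A-B\|_F\le(1+\alpha)\|A-[A]_k\|_F+\gamma .$$

**Definition 1.** An *$(s,r)$-algorithm* has a state of $sw$ bits, a public random tape $\pi$ of any length, and an independent uniform secret seed $\omega\in\{0,1\}^r$. Its next state is an arbitrary function of the state, the update, the time, $\pi$ and $\omega$. After the stream, it computes $B$ from the state, $\pi$ and $\omega$, using unlimited workspace and unlimited fresh secret coins.

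Two distributions $\mu,\mu'$ are *$(\varepsilon,\delta)$-close* if $\mu(S)\le e^\varepsilon\mu'(S)+\delta$ and $\mu'(S)\le e^\varepsilon\mu(S)+\delta$ for every event $S$.

**Definition 2.** Two streams are neighbors under $\mathrm{Priv}_p$ if their matrices differ by at most $1$ in Schatten-$p$ norm. An algorithm is $(\varepsilon,\delta)$-private if the laws of $(\pi,B)$ on any two neighbors are $(\varepsilon,\delta)$-close.

**Granularity of privacy.** Privacy becomes stronger as $p$ grows. Our $\mathrm{Priv}_2$ is that of [20]. Our $\mathrm{Priv}_1$ protects the convex hull of the differences $uv^T$ considered there. Graph 2 calls for $\mathrm{Priv}_\infty$.

### 1.2 Our Contributions and Technical Overview

**1. Trade-offs between space and error** (informal statement of Theorems 6 and 7). Table 1 gives our bounds.

| | $\delta=0$, $1\le p\le2$ | $0<\delta\le\varepsilon/m$, $2\le p\le\infty$ |
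|---|---|---|
| Lower bound $\gamma_s$ | $\varepsilon^{-1}mk\,n^{1-1/p}\sqrt{m/s}$ | $\varepsilon^{-1}mk\,n^{1/2-1/p}/\sqrt s$ |
| Valid when | $r\le mk$ | $s(r+1)\le c(mk)^2$ |
| Base error $\gamma_0$ | $\varepsilon^{-1}mk$ | $\varepsilon^{-1}\sqrt m\,k^{1-1/p}$ |
| Error achieved with $r=0$, $mk\le s\le mn$ | $\gamma_0+\gamma_s$ | $\gamma_0+\gamma_s$ |
| Least space for error $\gamma_0$, $r=0$ | $mk+mn^{2-2/p}$ | $mk(n/k)^{1-2/p}$ |
| Least space for error $\gamma_0$, suitable $r=\widetilde O(mk)$ | $mk$ | $mk$ |

*Table 1: Our results, up to factors hidden by $\widetilde O$.*

For example, take $m=n$, $k=\varepsilon=1$, $r=0$ and space $\widetilde O(n)$.

- Under pure privacy, the best error is $\widetilde\Theta(n)$ for $\mathrm{Priv}_1$ and $\widetilde\Theta(n^{3/2})$ for $\mathrm{Priv}_2$. With unlimited space both are $\widetilde\Theta(n)$.
- Under approximate privacy, it is $\widetilde\Theta(\sqrt n)$ for $\mathrm{Priv}_2$ and $\widetilde\Theta(n)$ for $\mathrm{Priv}_\infty$. With unlimited space both are $\widetilde\Theta(\sqrt n)$.

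**2. The length of the secret.** Suppose $w=\Theta(\log m)$ and $n/k\ge m^{\Omega(1)}$. By Theorem 6, $\Theta(mk\log m)$ secret bits are necessary and sufficient to obtain space $\widetilde O(mk)$ and error $\widetilde O(mk/\varepsilon)$ under pure $\mathrm{Priv}_2$.

**Optimality of the result.** Any offline mechanism, restricted to the first $k$ columns, is a $(4mk,0)$-algorithm with $n=k$. Our lower bounds therefore show that $\gamma_0$ is near-optimal even with unlimited space when $p\ge2$, and within a factor $k^{1/p-1/2}$ of this when $p<2$. We do not close that gap. The term $mk$ in the space bounds is needed just to recover an $m\times k$ sign matrix scaled by $2^w$.

Our algorithms serve to show tightness. We do not optimize their running time or their dependence on $\alpha$, and those with a secret seed are non-uniform.

**Technical overview.** We first show that, on a suitable random stream, any algorithm sees only a projection $PA$ of expected rank $O(s)$. This projection retains about an $s/(mn)$ fraction of the energy of a random $m\times k$ block. An accurate algorithm must amplify what it sees, and so it also amplifies a neighbor's contribution.

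For pure privacy, we move from $0$ to the projected block by group privacy and apply a packing argument. For approximate privacy, neighbors must be chosen before $P$. There we add a Gaussian matrix and test the output against its projection under every possible seed. An exchangeable-pair argument bounds the success of this test without using group privacy.

#### 1.2.1 Comparison with Previous Works

**Low-rank factorization.** The space lower bounds of [6, 20] do not use privacy, and the error lower bound of Hardt and Roth [12] does not use space. To our knowledge, ours are the first bounds for this problem that couple the two. The $\mathrm{Priv}_2$ algorithm of [20, Figure 3] has the form $r=0$: it maintains linear sketches and adds noise at the end. The algorithm of [20, Figure 2] instead uses a large secret Gaussian matrix.

**Space lower bounds from privacy.** Dinur et al. [8] separated private from non-private space under a cryptographic assumption. Epasto, Lyu and Manurangsi [9] gave unconditional separations for user-level privacy under continual release, with no restriction on secret randomness. Our bounds concern a single release, and we prove that they need such a restriction.

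**Public and secret sketches.** Blocki et al. [2] showed that a secret projection can itself provide privacy. The closest work to ours is by Das and Dasgupta [7]. They bound the noise needed to publish a regression sketch $SA+E$ when $S$ is public, and reduce the noise by hiding $S$. Our bounds allow any state and any output rule, and the state need not be private. They also tolerate a secret seed and are tight in the space.

### 1.3 Related Work

Reductions from turnstile algorithms to linear sketches begin with Li, Nguyen and Woodruff [17]. Conditioning on the states of a long run appears in [14], and Jiang, Liu and Yu [15] handle polynomial-length streams. Theorem 5 belongs to this line. We need a version that preserves output distributions, and we prove it directly.

Packing arguments are due to Hardt and Talwar [13]. Our correlation test follows fingerprinting and score attacks [4, 5]. The upper bounds use the exponential mechanism [18], Newman's sampling argument [19], and the folklore conversion to pure privacy by mixing in a uniform output. They also use the noisy power method of Hardt and Price [11], with a two-threshold analysis in the spirit of Balcan et al. [1]. Kapralov and Talwar [16] studied pure privacy for offline low-rank approximation.

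**Organization of the paper.** Section 3 gives the reduction to projections. Section 4 treats pure privacy, and Section 5 treats approximate privacy.

## 2 Notations, Preliminaries, and Known Results

Put $N=mn$ and $D=mk$, and identify matrices with vectors. We write $\|\cdot\|_p$ for the Schatten-$p$ norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Euclidean norm of a matrix or vector. The letters $c,C$ denote positive absolute constants.

We use the Laplace, Gaussian and exponential mechanisms, group privacy and basic adaptive composition [10]. Splitting a bounded function $f$ into positive and negative parts shows that, for $(\varepsilon,\delta)$-close $\mu,\mu'$,
$$\mathbb E_\mu f\le\mathbb E_{\mu'}f+2\varepsilon\,\mathbb E_{\mu'}|f|+2\delta\sup|f|.\tag{1}$$

**Fact 3** (see [21]).

(a) For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$.

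(b) An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

(c) Let $\Phi$ be a $t\times N$ matrix of independent uniform entries $\pm t^{-1/2}$. For fixed $x$ and $0<\zeta\le1$, we have $\|\Phi x\|_F=(1\pm\zeta)\|x\|_F$ except with probability $2e^{-c\zeta^2t}$. For bounded $\mathcal E\subset\mathbb R^N$ and standard Gaussian $G$,
$$\mathbb E\sup_{x\in\mathcal E}\|\Phi x\|_F\le\sup_{x\in\mathcal E}\|x\|_F+Ct^{-1/2}\,\mathbb E\sup_{x\in\mathcal E}|\langle G,x\rangle|.$$

Fix a finite set $\mathcal N$ of matrices of rank at most $k$ that approximates, within Frobenius distance $1$, every such matrix of Frobenius norm at most $2^{3w}$. Rounding the two factors gives $|\mathcal N|\le e^b$ with $b=Cmkw$.

**Lemma 4.** Suppose an algorithm uses $s$ words, has outputs in $\mathcal N$, and keeps all its randomness secret. For $0<\xi<1$, there is an $(s,O(w+\log(1/\xi)))$-algorithm with no public tape whose probability of each output on each stream differs by at most $\xi$.

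*Proof.* Sample $2^r$ secret tapes and let the seed select one. There are $\exp(2^{O(w)})$ pairs of a stream and an output. By Hoeffding's inequality, each pair violates the claim with probability at most $2\exp(-2\xi^22^r)$. Some sample therefore works for all pairs. ∎

## 3 From Streaming Algorithms to Projections

This section does not use privacy. Let $K=\lfloor2^{w/40}\rfloor$, so that $K\ge m^5\ge4\sqrt N$.

**Theorem 5.** There is a random variable $z$, independent of $(\pi,\omega)$, and for each real $A$ with $\|A\|_F\le K$ a stream $\mathsf{str}(z,A)$ whose matrix is within Frobenius distance $1/K$ of $A$, with the following property. For every $(s,r)$-algorithm there are a function $M$ of $(\pi,\omega,z)$ and an orthogonal projection $P=P(M)$ on $\mathbb R^N$ such that:

1. $\mathbb E\operatorname{tr}P\le C_0s$, where $C_0\ge1$ is an absolute constant.
2. Conditioned on $M$, for every such $A$, the output laws on $\mathsf{str}(z,A)$ and $\mathsf{str}(z,PA)$ are within total variation distance $1/K$.

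*Proof.* Set $\eta=K^{-13}$ and $T=4K^{34}$. Let $X_1,\dots,X_T$ be independent standard Gaussian vectors in $\mathbb R^N$, each conditioned to have norm at most $2\sqrt N$. Independently, let $U$ be uniform on $[-K^{-2},K^{-2}]^N$. Put
$$z=(X_1,\dots,X_T,U),\qquad W=U-\eta\sum_iX_i .$$
The stream consists of the batches $\eta X_1,\dots,\eta X_T,A+W$. Each batch is sent as $N$ updates rounded to multiples of $2^{-w}$. The length is at most $K^{36}$, and all magnitudes are at most $K^{23}$. The resulting matrix differs from $A$ by at most $\sqrt N(K^{-2}+(T+1)K^{-40})\le1/K$.

Let $M_0$ be the initial state, $M_i$ the state after batch $i$, and $M=(\pi,\omega,M_1,\dots,M_T)$. Let $\mathcal C_i$ be the set of $x$ in the ball of radius $2\sqrt N$ whose batch takes $M_{i-1}$ to $M_i$. Given $M$, the $X_i$ are independent, and the law $\mu_i$ of $X_i$ is the standard Gaussian measure $g$ conditioned on $\mathcal C_i$. Let $\Sigma_i$ be its covariance, and put $\Sigma=T^{-1}\sum_i\Sigma_i$. Define $P$ to project onto the eigenvectors of $\Sigma$ with eigenvalue below $1/K$.

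*Part 1.* The ball has Gaussian measure at least $3/4$, and there are at most $2^{sw}$ states. Hence
$$\mathbb E\ln\frac1{g(\mathcal C_i)}\le sw\ln2+\ln\tfrac43\le sw .$$
Gaussians maximize entropy for a given covariance, so
$$\ln\frac1{g(\mathcal C_i)}=\mathrm{KL}(\mu_i\|g)\ge\tfrac12(\operatorname{tr}\Sigma_i-N-\ln\det\Sigma_i).$$
The right side is convex in $\Sigma_i$. Thus the eigenvalues $\lambda_j$ of $\Sigma$ satisfy $\mathbb E\sum_j(\lambda_j-1-\ln\lambda_j)\le2sw$. Every term is non-negative, and a term with $\lambda_j<1/K$ is at least $\ln K-1\ge cw$. This proves part 1.

*Part 2.* Fix $M$ and let $y=A-PA$. The output is a randomized function of the last batch, so it suffices to compare $W$ with $W-y$. Put
$$v=\frac{\Sigma^{-1}y}{\eta T},\qquad h_i(x)=\langle v,x-\mathbb E_{\mu_i}X_i\rangle .$$
Since $y\in\ker P$, we have $\|v\|_F\le K^2/(\eta T)$. Therefore $|h_i|\le\chi:=K^{-18}/4$ on $\mathcal C_i$.

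The tilted measure $\mu_i'=(1+h_i)\mu_i$ is a probability measure. Its mean exceeds that of $\mu_i$ by $\Sigma_iv$, and $\mathrm{KL}(\mu_i'\|\mu_i)\le\chi^2$. Independently for each $i$, couple $X_i'\sim\mu_i'$ with $X_i$ so that they differ with probability at most $\chi$. Let $W'=U-\eta\sum_iX_i'$. Pinsker's inequality gives
$$d_{TV}(W,W')\le\chi\sqrt T=1/(2K).$$

Now write $\eta\sum_i(X_i'-X_i)=y+e$. The choice of $v$ gives $\mathbb Ee=0$, and independence gives $\mathbb E\|e\|_F^2\le\eta^2T\chi K^2=K^{-8}$. We have $W'=W-y-e$, and $U$ is independent of all the $X_i,X_i'$. Translating $U$ by a fixed $e$ changes its law by at most $\sqrt NK^2\|e\|_F/2$. Hence $d_{TV}(W',W-y)\le1/(8K)$, and part 2 follows. ∎

Both lower bounds use the following consequences. Fix $\lfloor n/k\rfloor$ disjoint blocks of $k$ columns. Let $\iota:\mathbb R^D\to\mathbb R^N$ be the inclusion of a uniformly random block, independent of $(\pi,\omega,z)$. By part 1,
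$$\mathbb E\operatorname{tr}(\iota^TP\iota)\le2C_0sD/N.\tag{2}$$
Every matrix $\iota\theta$ has rank at most $k$. So an algorithm with additive error $\gamma$, run on $\mathsf{str}(z,A)$, satisfies with probability at least $9/10$
$$\|B-\iota\theta\|_F\le\gamma+3\big(\|A-\iota\theta\|_F+1/K\big).\tag{3}$$
Finally, $\mathsf{str}(z,A)$ and $\mathsf{str}(z,A')$ are neighbors whenever $\|A-A'\|_p\le1/2$. They differ only in the last batch, so our lower bounds need privacy only for such pairs.

## 4 Pure Privacy Between $\mathrm{Priv}_1$ and $\mathrm{Priv}_2$

**Theorem 6.** Let $1\le p\le2$, and consider $(\varepsilon,0)$-private algorithms under $\mathrm{Priv}_p$.

1. If $r\le mk\log_2m$, every $(s,r)$-algorithm has additive error
$$\gamma\ge c\,2^{-r/(mk)}\,\frac{mk}{\varepsilon}\,n^{1-1/p}\sqrt{\frac ms}.$$
2. For $mk\le s\le mn$, there is an $(\widetilde O(s),0)$-algorithm with $\gamma=\widetilde O\big(\varepsilon^{-1}mk(1+n^{1-1/p}\sqrt{m/s})\big)$.
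3. There is an $(\widetilde O(mk),O(mkw))$-algorithm with $\gamma=\widetilde O(mk/\varepsilon)$.

### 4.1 Proof of Part 1 of Theorem 6

Since $\operatorname{tr}P\le N$, we may replace $s$ by $\min\{s,N\}$. Suppose an algorithm has error $\gamma$ equal to the stated bound, with $c$ small. Put $R=6\cdot2^{r/D}\gamma$. Our assumptions give $\gamma\ge c/\sqrt m\ge3/K$ and $R\le K$.

Draw $\theta$ uniformly from the ball of radius $R$ in $\mathbb R^D$, and let $\Delta=\iota\theta$. Say that an output $B$ *hits* if $\|B-\Delta\|_F\le2\gamma$. The proof has three steps.

(i) The algorithm often hits when given only $P\Delta$, which is small.

(ii) It then hits with some probability when given $0$.

(iii) That probability is too large for an output independent of $\Delta$.

**Performing step (i).** By (3), the output on $\mathsf{str}(z,\Delta)$ hits with probability at least $9/10$. Since $\mathbb E\theta\theta^T\preceq(R^2/D)I$, inequality (2) gives $\mathbb E\|P\Delta\|_F^2\le2C_0R^2s/N$. So with probability at least $9/10$,
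$$\|P\Delta\|_p\le n^{1/p-1/2}R\sqrt{20C_0s/N}=6c\sqrt{20C_0}\,\frac D\varepsilon\le\frac D{4\varepsilon}.\tag{4}$$
Apply part 2 of Theorem 5 conditionally on $(M,\Delta)$. With probability at least $4/5-1/K\ge1/2$, inequality (4) holds and the output on $\mathsf{str}(z,P\Delta)$ hits.

**Performing step (ii).** The law of $\pi$ does not depend on the stream, and there are finitely many streams. Hence, for almost every $\pi$, the conditional output law is $(\varepsilon,0)$-private for all neighbors simultaneously.

Let $q(\pi,z,\Delta)$ be the probability of a hit on $\mathsf{str}(z,0)$, over a fresh seed and the final coins. Fix $(\pi,\omega,z,\Delta)$ satisfying (4). This fixes the stream $\mathsf{str}(z,P\Delta)$, which is at most $\lceil D/(2\varepsilon)\rceil$ neighboring steps from $\mathsf{str}(z,0)$.

With a fresh seed, the algorithm hits on this stream with probability at most $e^{D/2+1}q$. The fresh seed equals $\omega$ with probability $2^{-r}$. So with seed $\omega$ it hits with probability at most $2^re^{D/2+1}q$. Step (i) now gives
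$$1/2\le2^re^{D/2+1}\,\mathbb Eq .$$

**Performing step (iii).** The output on $\mathsf{str}(z,0)$ is independent of $\Delta$. Comparing volumes of balls gives $\mathbb Eq\le(2\gamma/R)^D=3^{-D}2^{-r}$. Thus $1/2\le e^{D/2+1}3^{-D}$, which is false for large $m$. ∎

### 4.2 Proof of Parts 2 and 3 of Theorem 6

For part 2, take a public $\Phi$ as in Fact 3(c), with $t=\max\{s,\lceil Cb/\alpha^2\rceil\}$. Maintain $\sqrt t\,\Phi A$ exactly in $4t$ words. Put $\lambda=\sup_{\|E\|_p\le1}\|\Phi E\|_F$, and output $B\in\mathcal N$ with probability proportional to
$$\exp\big(-\varepsilon\|\Phi(A-B)\|_F/(2\lambda)\big).$$
This is $(\varepsilon,0)$-private for every $\Phi$.

If $\|E\|_p\le1$, then $\|E\|_F\le1$ and $|\langle G,E\rangle|\le n^{1-1/p}\|G\|$. Fact 3 therefore gives $\mathbb E\lambda\le1+Cn^{1-1/p}\sqrt{m/t}$. Each of the following holds with probability at least $0.99$:

- $\lambda\le100\,\mathbb E\lambda$;
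- $\Phi$ preserves all distances from $A$ to $\mathcal N$ within a factor $1\pm\alpha/3$;
- $B$ minimizes $\|\Phi(A-B)\|_F$ over $\mathcal N$ up to $2\lambda(b+5)/\varepsilon$.

Together they give additive error $O(1+b\,\mathbb E\lambda/\varepsilon)$, as claimed.

For part 3, keep $\Phi$ secret, take $t=\lceil Cb/\alpha^2\rceil$, and set $\lambda=4$. The error is $O(b/\varepsilon)$ with probability at least $0.98$. For fixed neighbors, $\|\Phi(A-A')\|_F\le2$ except with probability $e^{-2b}$.

Apply Lemma 4 with $\xi=e^{-2b}$. The seed has $O(mkw)$ bits, and the probabilities $q,q'$ of any one output on two neighbors satisfy $q\le e^{\varepsilon/2}q'+4e^{-2b}$. Finally, with probability $1/100$, replace the output by a uniform element of $\mathcal N$. This absorbs the additive term, because $(e^{\varepsilon/2}-1)e^{-b}/100\ge4e^{-2b}$. The success probability remains above $9/10$. ∎

## 5 Approximate Privacy Beyond $\mathrm{Priv}_2$

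**Theorem 7.** Let $2\le p\le\infty$ and $0<\delta\le\varepsilon/m$, and consider $(\varepsilon,\delta)$-private algorithms under $\mathrm{Priv}_p$.

1. If $s(r+1)\le c(mk)^2$, every $(s,r)$-algorithm has additive error
$$\gamma\ge c\,\frac{mk\,n^{1/2-1/p}}{\varepsilon\sqrt s}.$$
2. For $mk\le s\le mn$, there is an $(\widetilde O(s),0)$-algorithm with $\gamma=\widetilde O\big(\varepsilon^{-1}(\sqrt m\,k^{1-1/p}+mk\,n^{1/2-1/p}/\sqrt s)\big)$.
3. There is an $(\widetilde O(mk),\widetilde O(mk))$-algorithm with $\gamma=\widetilde O(\varepsilon^{-1}\sqrt m\,k^{1-1/p})$.

### 5.1 Proof of Part 1 of Theorem 7

The following lemma limits how much a Lipschitz test can learn about a Gaussian input. Its proof uses an exchangeable pair, as in Stein's method.

**Lemma 8.** Let $\mathcal V(x)$ be the output law of a randomized map on input $x\in\mathbb R^N$. Let $0<\beta\le1/2$ and $\bar\beta=\sqrt{1-\beta^2}$. Suppose that, for independent standard Gaussians $Y,H$, the laws $\mathcal V(\bar\beta Y)$ and $\mathcal V(\bar\beta Y+\beta H)$ are $(\varepsilon,2\varepsilon/\sqrt N)$-close except with probability $\varepsilon^2/N$.

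Let $\Psi(v,\cdot)$ be $L$-Lipschitz with $\Psi(v,0)=0$ for every $v$. If $G$ is standard Gaussian, $V\sim\mathcal V(G)$, and $\widehat G$ is an independent standard Gaussian, then
$$\mathbb E\Psi(V,G)\le\mathbb E\Psi(V,\widehat G)+8\varepsilon L/\beta .$$

*Proof.* Put $\rho=1-2\beta^2$ and
$$\psi_i(v,x)=\mathbb E\,\Psi\big(v,\rho^ix+\sqrt{1-\rho^{2i}}\,\widehat G\big),\qquad a_i=\mathbb E\psi_i(V,G).$$
Then $\psi_i(v,\cdot)$ is $\rho^iL$-Lipschitz, $a_0=\mathbb E\Psi(V,G)$, and $a_i\to\mathbb E\Psi(V,\widehat G)$.

Write $G=\bar\beta Y+\beta H$ and $G'=\bar\beta Y-\beta H$. These have correlation $\rho$, so $\mathbb E[\psi_i(v,G')\mid G]=\psi_{i+1}(v,G)$. Therefore
$$a_i-a_{i+1}=\mathbb Ef(V),\qquad\text{where } f(v)=\psi_i(v,G)-\psi_i(v,G').$$
For fixed $v$ and $Y$, the quantity $f(v)$ is odd in $H$ and $L_i$-Lipschitz in $H$, where $L_i=2\beta\rho^iL$. In particular, $\sup_v|f(v)|\le L_i\|H\|_F$.

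Draw $V_0\sim\mathcal V(\bar\beta Y)$ independently of $H$. Then $\mathbb Ef(V_0)=0$, and $\mathbb E|f(V_0)|\le L_i$ by Fact 3(b). Apply (1) given $(Y,H)$, and use Cauchy–Schwarz on the exceptional event:
$$a_i-a_{i+1}\le2\varepsilon L_i+\frac{4\varepsilon}{\sqrt N}L_i\sqrt N+2L_i\sqrt{N\cdot\varepsilon^2/N}=8\varepsilon L_i .$$
The lemma follows because $\sum_{i\ge0}L_i=L/\beta$. ∎

Let $c_1$ be a small constant; the theorem will hold with $c=c_1^2$. Suppose that $s(r+1)\le c_1^2D^2$ and that an algorithm has error $\gamma=c_1Dn^{1/2-1/p}/(\varepsilon\sqrt s)$. Then $1\le\gamma\le m^{7/2}$.

Put $a=\gamma/\sqrt N$ and $R=11\gamma$. Draw independent $\theta\sim N(0,R^2I_D)$ and $G\sim N(0,I_N)$, and run the algorithm on $\mathsf{str}(z,A)$ with
$$A=\iota\theta+aG .$$
Except with probability $O(e^{-m/2})$, we have $\|\theta\|_F\le K/2$ and $\|aG\|_F\le2\gamma$. If $\|A\|_F>K$, we use the empty stream.

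Let $\phi$ be the Euclidean projection onto the ball of radius $R$ in $\mathbb R^D$, and put $Z=\phi(\iota^TB-\theta)$. Let $\Pi$ project onto the eigenvectors of $\iota^TP\iota$ with eigenvalue at most $20C_0s/N$. By (2),
$$\mathbb E(D-\operatorname{tr}\Pi)\le D/10,\qquad\|P\iota\Pi Z\|_F\le L:=R\sqrt{20C_0s/N}=O(a\sqrt s).\tag{5}$$
We bound the expectation of $S=\langle Z,\Pi\iota^TPG\rangle$ in two steps: (i) from below using accuracy, and (ii) from above using privacy.

**Performing step (i).** By Theorem 5, we may replace $B$ by an output whose law, given $(M,\iota,\theta,G)$, depends only on $(M,PA)$. This changes the joint law of $(M,\iota,\theta,G,B)$ by at most $2/K$. Since $|S|\le R\|G\|_F$, it changes $\mathbb ES$ by at most $2R\sqrt{2N/K}=o(aD)$. We use the replaced output for the rest of this step. By (3), the event $\mathcal G=\{\|\iota^TB-\theta\|_F<R\}$ has probability at least $0.89$.

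Given $(M,\iota)$, the vector $(I-P)G$ is centered and independent of $(\theta,PG,B)$. Hence
$$\mathbb ES=\mathbb E\langle Z,\Pi g\rangle,\qquad\text{where } g=\iota^TG .$$
Now condition on $(M,\iota,A,B)$, and let $x=\iota^TA=\theta+ag$. The conditional law of $g$ is $N(\bar g,\tau I)$, with
$$\bar g=\frac{ax}{R^2+a^2},\qquad\tau=\frac{R^2}{R^2+a^2}\ge0.99 .$$
Since $Z=\phi(\iota^TB-x+ag)$, Gaussian integration by parts gives
$$\mathbb E\langle Z,\Pi(g-\bar g)\rangle=a\tau\,\mathbb E\operatorname{tr}\big(\Pi\,\nabla\phi(\iota^TB-\theta)\big).$$
The Jacobian $\nabla\phi$ is positive semidefinite, and it is the identity on $\mathcal G$. By (5), the right side is at least $0.99\,aD(0.89-0.1)$. Also $\mathbb E|\langle Z,\Pi\bar g\rangle|\le R\,\mathbb E\|\bar g\|_F\le a\sqrt D$. For the original output we conclude that
$$\mathbb ES\ge aD/2.\tag{6}$$

**Performing step (ii).** Consider the view $V=(z,\iota,\theta,\pi,B)$, which omits the seed. It determines $Z$. For every candidate seed $\omega'$, it also determines the corresponding projections $P_{\omega'}$ and $\Pi_{\omega'}$. Define
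$$\Psi(V,x)=\max_{\omega'\in\{0,1\}^r}\langle Z,\Pi_{\omega'}\iota^TP_{\omega'}x\rangle .$$
Then $S\le\Psi(V,G)$, and $\Psi(V,\cdot)$ is $L$-Lipschitz. Given $V$, the value $\Psi(V,\widehat G)$ is a maximum of $2^r$ centered Gaussians of variance at most $L^2$. So $\mathbb E\Psi(V,\widehat G)\le L\sqrt{2r}$.

Let $\mathcal V(x)$ be the law of $V$ given $G=x$. Put $\nu=1/(6\sqrt m\,n^{1/p})$ and $\beta=\min\{1/2,\nu/a\}$. Except with probability $O(e^{-m/2})\le\varepsilon^2/N$, we have $\|H\|\le3\sqrt m$ and $\|Y\|_F,\|H\|_F\le2\sqrt N$.

In that case $\|a\beta H\|_p\le1/2$, so the two streams in Lemma 8 are neighbors whenever $\|\theta\|_F\le K/2$. The two views are thus $(\varepsilon,\delta+O(e^{-m/2}))$-close, and $\delta+O(e^{-m/2})\le2\varepsilon/\sqrt N$. Lemma 8 and (6) give
$$\frac D2\le C\sqrt s\Big(\sqrt r+2+\frac{\varepsilon a}\nu\Big).$$
But $\sqrt s(\sqrt r+2)\le3c_1D$ and $\sqrt s\,\varepsilon a/\nu=6c_1D$. This is a contradiction for small $c_1$. ∎

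### 5.2 Proof of Parts 2 and 3 of Theorem 7

Set
$$\ell=\lceil C(k/\alpha^2+w+\ln(1/\delta))\rceil,\qquad d=m+n+\ell,\qquad K_0=C\sqrt{d/\ell},\qquad J=\lceil\log_2K_0\rceil+2 .$$
Put $q=w(J+1)$, $\varepsilon_0=\varepsilon/(2q)$ and $\delta_0=\delta/(100q)$. Let $\mathcal H(A)$ be the matrix $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$, padded with zeros to size $d\times d$. Figure 1 describes two versions of one algorithm.

- The *public* version proves part 2. It uses $t=\max\{s,J^2d\ell\}$ and $\sigma_0=C\varepsilon_0^{-1}\ln(1/\delta_0)\big(\ell^{1/2-1/p}+n^{1/2-1/p}\sqrt{d\ell/t}\big)$.
- The *secret* version proves part 3. It hides its sketching matrices, and uses $t=J^2d\ell$ and $\sigma_0=C\varepsilon_0^{-1}\ln(1/\delta_0)\,\ell^{1/2-1/p}$.

> **Initialization.** For each of $q$ calls, sample independent standard Gaussian $d\times d$ matrices $X_1,\dots,X_t$.
>
> **Update rule.** Maintain all counters $\langle X_j,\mathcal H(A)\rangle$.
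>
> **A call on $(B,Q)$.** Using this call's counters, compute $y_j=\langle X_j,\mathcal H(A-B)\rangle$. In the public version, set $\sigma=\sigma_0$. In the secret version, set
> $$u=\frac{\|y\|_F}{\sqrt t}+2\sqrt n\Big(1+\frac{\ln(1/\delta_0)+\mathrm{Lap}(1)}{\varepsilon_0}\Big),\qquad\sigma^2=\sigma_0^2+\Big(\frac{4u^2}t-\frac{\|y\|_F^2}{t^2}\Big)_+ .$$
> Return $Y=\mathcal H(B)Q+t^{-1}\sum_jy_jX_jQ+\sigma\Gamma$, where $\Gamma$ is a fresh standard Gaussian matrix.
>
> **Computing the factorization.** Start with $B=0$, repeat the following phase $w$ times, and output $B$.
> 1. Draw a uniformly random $d\times\ell$ matrix $Q_0$ with orthonormal columns.
> 2. For $i=0,\dots,J$, obtain $Y_i$ from a call on $(B,Q_i)$. Let $Q_{i+1}$ be an orthonormal basis of its columns.
> 3. Replace $B$ by $[\widehat A]_k$, where $\widehat A$ is the block of $Y_JQ_J^T$ in the position of $A$.

*Figure 1: Private factorization under $\mathrm{Priv}_p$ for $p\ge2$.*

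We first analyze the algorithm with exact counters.

**Claim 9.** Fix $F\in\mathbb R^{d\times d}$ and $Q$ with orthonormal columns. Let $y_j=\langle X_j,F\rangle$, and regard $V=FQ$ as a vector. There is $\kappa\sim\chi_t^2/t$ such that $\|y\|_F^2=t\kappa\|F\|_F^2$ and, given $\kappa$,
$$\frac1t\sum_jy_jX_jQ\sim N\Big(\kappa V,\ \frac\kappa t\big(\|F\|_F^2I-VV^T\big)\Big).$$

*Proof.* The case $F=0$ is trivial. Otherwise write $X_j=g_jF/\|F\|_F+X_j^\perp$ with $X_j^\perp$ orthogonal to $F$, and put $\kappa=\sum_jg_j^2/t$. The $X_j^\perp$ are standard Gaussians on $F^\perp$, independent of the $g_j$. Sum them and multiply by $Q$. ∎

Except with probability $2e^{-\ell/8}$, we have $|\kappa-1|\le\sqrt{\ell/t}\le1$. The choice of $\ell$ makes every failure probability of the form $O(e^{-c\ell})$ below smaller than $\delta_0$.

**Privacy of the public version.** Fix the history before a call, and neighbors with difference $E$. Then
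$$\|\mathcal H(E)Q\|_F\le2\ell^{1/2-1/p},\qquad\|\mathcal H(E)\|_F\le\sqrt2\,n^{1/2-1/p}.\tag{7}$$
The call's matrices are independent of the history. Apply Claim 9 to $F=\mathcal H(E)$. Except with probability $\delta_0$ over these matrices, the two means of $Y$ differ by $O(\ell^{1/2-1/p}+n^{1/2-1/p}\sqrt{d\ell/t})$. So releasing the matrices together with $Y$ is $(\varepsilon_0,2\delta_0)$-private.

**Privacy of the secret version.** Let $F=\mathcal H(A-B)$ and $V=FQ$, and use primes for the neighbor. The law of $\kappa$ is the same for both inputs, so we condition on a common value $\kappa\le2$. By (7), $\sqrt\kappa\|F\|_F$ has sensitivity at most $2\sqrt n$. Thus $u$ is $(\varepsilon_0,0)$-private, and $u\ge\sqrt\kappa\max\{\|F\|_F,\|F'\|_F\}$ except with probability $\delta_0$.

Fix such a $u$, and put $\rho^2=\sigma_0^2+4u^2/t$. The added noise cancels the dependence of the covariance on $\|F\|_F$. By Claim 9,
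$$Y\sim N\big(\mathcal H(B)Q+\kappa V,\ \rho^2(I-vv^T)\big),\qquad v=\sqrt{\kappa/t}\,V/\rho,\qquad\|v\|_F\le\tfrac12 .$$
In terms of $x=(Y-\mathcal H(B)Q-\kappa V)/\rho$, the log density is a constant plus
$$-\frac{\|x\|_F^2}2-\frac{\langle v,x\rangle^2}{2(1-\|v\|_F^2)}-\frac12\ln(1-\|v\|_F^2).$$
Passing to the neighbor moves each of $x$ and $v$ by at most $\zeta=4\ell^{1/2-1/p}/\sigma_0\le1$, within the span of $V$ and $V'$. The log density therefore changes by $O(\zeta(1+\|\bar x\|_F^2))$, where $\bar x$ is the projection of $x$ onto that span.

The span has dimension at most two, so $\|\bar x\|_F^2=O(\ln(1/\delta_0))$ except with probability $\delta_0$. The call is thus $(2\varepsilon_0,3\delta_0)$-private. By composition, both versions are $(\varepsilon,3\delta/100)$-private.

**Accuracy.** Put $e_*=\|A-[A]_k\|_F$, and consider a phase that starts with $e=\|A-B\|_F$. Let $G_i=Y_i-\mathcal H(A)Q_i$ and $\bar\rho=C(e/\sqrt t+\sigma_0)$.

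Given $\kappa$ and $\sigma$, Claim 9 writes $G_i$ as $(\kappa-1)V$ plus a centered Gaussian. Suppose $|\kappa-1|\le\sqrt{\ell/t}$ and the Laplace variable has magnitude at most $\ln(1/\delta_0)$. Then the first term has norm at most $\bar\rho\sqrt\ell$, and the Gaussian has covariance at most $\bar\rho^2I$.

Set
$$\vartheta=\sqrt{8/\ell}\,e_*+C'J\sqrt d\,\bar\rho$$
with $C'$ large. At most $2k+2e_*^2/\vartheta^2\le\ell/2$ eigenvalues of $\mathcal H(A)$ exceed $\vartheta$ in magnitude. Let $U$ contain their eigenvectors. By Fact 3(a) and Anderson's inequality, except with probability $2\delta_0$ per call,
$$\|G_i\|\le C\bar\rho\sqrt d,\qquad\|U^TG_i\|\le C\bar\rho\sqrt\ell,\qquad\sigma_{\min}(U^TQ_0)\ge1/K_0 .$$
For the last bound, write $Q_0=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ Gaussian.

Lemma 10 now gives $\|\widehat A-A\|\le7\vartheta+\|G_J\|\le8\vartheta$. By Lemma 11 and the choice of $\ell$ and $t$, the error after the phase is at most
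$$e_*+16\sqrt{2k}\,\vartheta\le(1+\alpha/4)e_*+(\alpha/4)e+O(J\sqrt{kd}\,\sigma_0).$$
Initially $e\le2^{2w}$. After $w$ phases the error is at most $(1+\alpha)e_*+O(J\sqrt{kd}\,\sigma_0)$, except with probability $\delta/50$. Substituting $\sigma_0$ gives both stated bounds.

**Precision and seed length.** Except with probability $\delta/40$, all quantities in a run have magnitude $2^{\widetilde O(1)}$. Every call samples from Laplace or Gaussian laws of scale at least $1$. On this range, their parameters are $2^{\widetilde O(1)}$-Lipschitz in the counters. Keeping $\widetilde O(1)$ bits per counter therefore changes the joint law of the sketching matrices and the output by at most $\delta/20$. The space is $\widetilde O(t)$ words.

In the secret version, we may assume $\gamma\le2^{2w}$, since otherwise the output $0$ suffices. Round the output to $\mathcal N$, which adds at most $1$ to the error on a successful run. Then apply Lemma 4 with $\xi=\delta e^{-b}/20$. The seed has $\widetilde O(mk)$ bits. The final privacy parameter is at most $3\delta/100+(1+e^\varepsilon)\delta/10\le\delta$. ∎

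## A Auxiliary Results

**Lemma 10.** Let $H$ be symmetric and $\vartheta>0$. Let $U$ contain the orthonormal eigenvectors of $H$ whose eigenvalues exceed $\vartheta$ in magnitude. Let $K_0\ge1$, $J=\lceil\log_2K_0\rceil+2$ and $\zeta=1/(8J)$. Suppose that $Q_0,\dots,Q_J$ have orthonormal columns and that:

- $U^TQ_0$ has full row rank and $\sigma_{\min}(U^TQ_0)\ge1/K_0$;
- the range of $Q_{i+1}$ contains that of $HQ_i+G_i$;
- $\|G_i\|\le\zeta\vartheta$ and $\|U^TG_i\|\le\zeta\vartheta/(4K_0)$.

Then $\|(I-Q_JQ_J^T)H\|\le7\vartheta$.

*Proof.* The claim is trivial if $U$ is empty. Write $HU=U\Lambda$ and $E_i=G_iQ_i^T$. We construct $W_i=U+T_i$, with columns in the range of $Q_i$, such that $U^TT_i=0$ and $x_i:=1+\|T_i\|\le4K_0$.

Start with $W_0=Q_0(U^TQ_0)^+$, so that $\|T_0\|\le K_0$. If $x_i\le4K_0$, the matrix $\Lambda+U^TE_iW_i$ has least singular value at least $(1-\zeta)\vartheta$. Define $W_{i+1}=(H+E_i)W_i(\Lambda+U^TE_iW_i)^{-1}$. Then
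$$T_{i+1}(\Lambda+U^TE_iW_i)=HT_i+(I-UU^T)E_iW_i.\tag{8}$$
Since $\|HT_i\|\le\vartheta\|T_i\|$, we get $x_{i+1}\le\frac{1+\zeta}{1-\zeta}x_i$. Thus $x_i\le2K_0e^{3\zeta J}\le4K_0$ throughout.

Let the superscript $h$ select the columns whose eigenvalues have magnitude at least $4\vartheta$. Restricting (8) to these columns gives
$$T_{i+1}^h\Lambda^h=HT_i^h+(I-UU^T)E_iW_i^h-T_{i+1}U^TE_iW_i^h .$$
Therefore
$$\|T_{i+1}^h\Lambda^h\|\le\vartheta\|T_i^h\|+2\zeta\vartheta(1+\|T_i^h\|)\le\vartheta(1+2\|T_i^h\|).$$
It follows that $\|T_{i+1}^h\|\le\frac14+\frac12\|T_i^h\|$. Hence $\|T_{J-1}^h\|\le1$ and $\|T_J^h\Lambda^h\|\le3\vartheta$.

The columns of $U^h+T_J^h$ lie in the range of $Q_J$, so $\|(I-Q_JQ_J^T)U^h\Lambda^h\|\le3\vartheta$. The remaining eigenvalues contribute at most $4\vartheta$. ∎

**Lemma 11.** If $B=[A+E]_k$, then $\|A-B\|_F\le\|A-[A]_k\|_F+2\sqrt{2k}\,\|E\|$.

*Proof.* Put $x=\|A-B\|_F$ and $y=\|A-[A]_k\|_F$. Expand $\|A+E-B\|_F^2\le\|A+E-[A]_k\|_F^2$. Since $B-[A]_k$ has rank at most $2k$,
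$$x^2-y^2\le2\langle E,B-[A]_k\rangle\le2\sqrt{2k}\,\|E\|(x+y).$$
If $x+y>0$, divide by it. Otherwise the claim is immediate. ∎
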